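# Multidimensional independent component analysis from cumulant matrices of a single high order, for vector sources of unknown dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independence of vector sources makes the contracted cumulant matrices of every order block-diagonal in a common basis. This paper proves a converse at a single order. First, for every whitened random vector with tails lighter than $\exp(-|x|^{4/3})$, there is an integer $m$ such that, at almost every order divisible by $m$, every orthogonal joint block-diagonalizer produces independent sources. No rank or genericity condition is required. Second, heavier tails and non-orthogonal mixtures are covered by adding an explicit list of low even orders. Third, the number, the dimensions and the subspaces of the irreducible sources are obtained from a linear system. Examples show that the tail exponents are optimal, that each low order in the list is needed, and that neither $m$ nor the exceptional orders can be dispensed with.

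*Keywords:* Multidimensional independent component analysis; Higher-order cumulant; Joint block-diagonalization; Irreducibility; Entire characteristic function.

## 1. Introduction

Multidimensional independent component analysis (MICA), introduced by Cardoso [2], represents an observed random vector $x\in\mathbb R^n$ as

$$x=As=\begin{pmatrix}A_1&\cdots&A_p\end{pmatrix}\begin{pmatrix}s_1\\ \vdots\\ s_p\end{pmatrix},\qquad s_i\in\mathbb R^{n_i},\tag{1}$$

where $A$ is invertible and the vector sources $s_i$ are mutually independent. The matrix $A$, the number $p$ and the dimensions $n_i$ are unknown. Theis [3] proposed to find them by joint block-diagonalization (JBD) of fourth-order cumulant matrices. Gutch and Theis [4] proved that the decomposition into irreducible sources is essentially unique.

The main theorem of Ould-Baba, Antoni and Robin [1, Theorem 4] states that, after whitening, the true matrix $A$ block-diagonalizes the contracted cumulant matrices of every order $r\ge3$. It motivates their algorithms SJADE$_r$. It does not state that a solution of the JBD problem separates the sources: the blocks may split further, or other bases may work as well.

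Two kinds of results address this gap. The classical converse uses *all* orders: if the moment generating function is finite near zero and all mixed cumulants vanish, then independence holds (see e.g. [5, Theorem 2.1]). Results at *one* order assume that the cumulant tensor of that order is nondegenerate. This is the case in Mesters and Zwiernik [6], in Ribot, Seigal and Zwiernik [5], and in Garrote-López and Stephenson [7] for groups of sources. It is also the case for the rank condition of [1, Lemma 6]. These results do not say whether a given law has an order at which the assumption holds. For a scalar variable, Marcinkiewicz's theorem [8] gives infinitely many nonzero cumulants outside the Gaussian case, and Chen, De and Servedio [9] use zeros of entire functions to bound the gaps between them for bounded variables. For a vector source, however, a nonzero cumulant tensor can still be decomposable.

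The following questions are answered here.

- Given the law of $x$, is there a single order at which *every* joint block-diagonalizer separates independent sources?
- When one order is not enough, which orders have to be added?

The proofs use the center of a form, due to Harrison [10] and developed in [11, 12]. The use of a commutant for JBD comes from Maehara and Murota [13]. The obstruction to a positive answer is the Q-independence of Kagan and Székely [14], in which a joint characteristic function differs from the product of its marginals by the exponential of a polynomial. Il'inskii [15] described the polynomials that can occur. The new points are that the centers of the cumulants stabilize along almost all multiples of an integer, and that the tails at which the obstruction appears are determined exactly.

Section 2 fixes the assumptions, and section 3 introduces the centers. Section 4 states the main result, which section 5 applies to the sizing of sources. Section 6 shows that the result is sharp. The proofs are given in the Appendices.

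## 2. Generalities about MICA

### 2.1. Candidates and irreducibility

**Definition 1.** A *candidate* is a real invertible matrix $A$ together with block sizes $n_1+\dots+n_p=n$. It is *separating* if the corresponding blocks $s_1,\dots,s_p$ of $s=A^{-1}x$ are mutually independent. The vector $x$ is *irreducible* if it has no separating candidate with $p\ge2$.

### 2.2. Assumptions

The only assumption is on the tails. For an integer $k\ge0$, it reads

$$\mathbb E\exp\big(a|x|^{\alpha_k}\big)<\infty\quad\text{for every }a>0,\qquad \alpha_k=\frac{2k+2}{2k+1}.\tag{$T_k$}$$

The exponents are $2,\ 4/3,\ 6/5,\dots$ Bounded vectors satisfy $(T_0)$, and sub-Gaussian vectors satisfy $(T_1)$. If $\mathbb E\exp(|x|^\alpha)<\infty$ for some $\alpha>1$, then $(T_k)$ holds for some $k$.

### 2.3. Whitening

The vector $x$ is *white* if it is centered and has identity covariance. In that case, standardizing the sources turns any separating candidate into an orthogonal one. Whiteness is assumed only where stated.

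### 2.4. Notations

A prime denotes transposition, without conjugation. For $u\in\mathbb C^n$, let

$$F(u)=\mathbb E e^{u'x},\qquad K(u)=\log F(u)=\sum_{r\ge1}\frac{\kappa_r(u)}{r!}\quad\text{near }0,$$

where $\kappa_r$ is homogeneous of degree $r$. Young's inequality gives $|u||x|\le a|x|^{\alpha_k}+C a^{-(2k+1)}|u|^{2k+2}$. Hence, under $(T_k)$, the function $F$ is entire and

$$\log\max_{|u|\le T}|F(u)|=o(T^{2k+2})\qquad(T\to\infty).\tag{2}$$

A set $E\subset\mathbb N$ has *uniform density zero* if $\sup_a\#\big(E\cap(a,a+N]\big)=o(N)$.

## 3. Contracted cumulant matrices and their centers

As in [1], the contracted cumulant matrix of order $r$ associated with an array $M$ is

$$\big(\mathcal Q_r[M]\big)_{ij}=\sum_{i_1,\dots,i_{r-2}}\operatorname{cum}(x_{i_1},\dots,x_{i_{r-2}},x_i,x_j)\,M_{i_1\dots i_{r-2}}.$$

For $r=2$ it is the covariance matrix. The choice $M=u^{\otimes(r-2)}$ gives

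$$Q_r(u)=\frac{\nabla^2\kappa_r(u)}{r(r-1)}.$$

Since powers of vectors span the symmetric tensors, the matrices $Q_r(u)$, $u\in\mathbb R^n$, span all the $\mathcal Q_r[M]$.

**Definition 2.** A candidate *block-diagonalizes order $r$* if $A^{-1}\mathcal Q_r[M](A^{-1})'$ is block-diagonal, with the given block sizes, for every $M$. The *center* at order $r$ and the *limiting center* are the vector spaces

$$Z_r=\{X\in\mathbb R^{n\times n}:XQ_r(u)=Q_r(u)X'\ \text{for all }u\},$$

$$Z_\infty=\{X:X\in Z_r\ \text{for all sufficiently large }r\}.$$

An order $r\ge3$ is *exact* if $Z_r=Z_\infty$.

The following standard lemma links centers to JBD. Let $\Pi_i$ be the coordinate projector onto the $i$-th block.

**Lemma 1.** *For a candidate and an order $r\ge2$, the following are equivalent:*

1. *the candidate block-diagonalizes order $r$;*
2. *the cumulant polynomial of order $r$ of $s=A^{-1}x$ has no monomial involving two different blocks;*
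3. *all the projectors $P_i=A\Pi_iA^{-1}$ belong to $Z_r$.*

*Proof.* Let $B=A^{-1}$. The polynomial in (2) is $v\mapsto\kappa_r(B'v)$, with Hessian $r(r-1)BQ_r(B'v)B'$. This Hessian is block-diagonal exactly when there is no mixed monomial. Moreover, $BQB'$ is block-diagonal if and only if it commutes with every $\Pi_i$, that is, $P_iQ=QP_i'$ for every $i$. □

## 4. MICA by joint block-diagonalization at an exact order

The first step is to show that exact orders exist and are abundant.

**Theorem 2 (stabilization of the centers).** *Let $x$ satisfy $(T_k)$ for some $k$. There are an integer $m\ge1$ and a set $E$ of uniform density zero, depending only on the law of $x$, such that every $r\in m\mathbb N\setminus E$ is exact.*

*Proof.* See Appendices A and B. □

The main result follows.

**Theorem 3 (block-diagonalization is equivalent to separation).** *Let $x$ satisfy $(T_k)$, and let $r$ be an exact order, for instance any $r\in m\mathbb N\setminus E$. For every candidate, orthogonal or not, the following are equivalent:*

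- (i) *it is separating;*
- (ii) *it block-diagonalizes every order;*
- (iii) *it block-diagonalizes the orders $2,4,\dots,2k$ and the single order $r$.*

*Proof.* See Appendix C. □

The implication (i)⇒(ii) is the block-diagonalization theorem of [1]. The new implication is (iii)⇒(i). The order $r$ is chosen before the candidate, so it serves for all bases and all block sizes at once. The vector $x$ is not assumed to follow a nontrivial model (1).

Two cases need no low order in practice.

- Under $(T_0)$ the list $2,\dots,2k$ is empty, and order $r$ suffices without whitening. Since independent Gaussian noise does not change $Q_r$, the same order identifies the separating candidates of $x$ from noisy observations, whatever the noise covariance.
- Under $(T_1)$, for white $x$, every orthogonal candidate block-diagonalizes order 2. Hence every exact solution of the JBD problem posed by SJADE$_r$ is separating.

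## 5. Automatic sizing of the sources

Let $\mathcal C_r$ be the space of real symmetric matrices that commute with every $Q_r(u)$.

**Corollary 4.** *Let $x$ be white and satisfy $(T_1)$, and let $r$ be exact.*

1. *A symmetric matrix belongs to $\mathcal C_r$ if and only if the projections of $x$ onto its eigenspaces are mutually independent.*
2. *The vector $x$ is irreducible if and only if $\mathcal C_r=\mathbb RI_n$.*
3. *Suppose that (1) holds with $A$ orthogonal and with irreducible sources, at most one of which is Gaussian. Then*
$$\mathcal C_r=\operatorname{span}\{A_1A_1',\dots,A_pA_p'\}.$$
4. *For almost all $u_1,\dots,u_N\in\mathbb R^n$, with $N=n(n+1)/2$, the matrices $Q_r(u_1),\dots,Q_r(u_N)$ already determine $\mathcal C_r$.*

*Proof.* See Appendix D. □

Point (2) replaces the sufficient rank condition of [1, Lemma 6] by a necessary and sufficient one. Point (3) shows that the blocks in [1, Theorem 4] cannot be refined at an exact order, and that the finest block-diagonalization is unique. Sources of equal dimension are allowed.

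**Algorithm 1** (for an exact order $r$).

- Whiten the observations.
- Draw $N=n(n+1)/2$ standard Gaussian vectors $u_j$ and form the matrices $Q_r(u_j)$.
- Solve the linear system $SQ_r(u_j)=Q_r(u_j)S$, $1\le j\le N$, in the symmetric unknown $S$.
- Diagonalize a random solution $S$, drawn from a density on the solution space.

Under the assumptions of point (3), and with exact cumulants, the solution space almost surely has dimension $p$. The eigenspaces of $S$ are then the ranges of the $A_i$, and the multiplicities are the $n_i$. The number of matrices does not depend on $r$, whereas SJADE$_r$ uses $\binom{n+r-3}{r-2}$ of them.

**Example.** Let $y_1,\dots,y_4$ be independent and uniform on $[-1,1]$, and let $x=(y_1+y_4,\,y_2+y_4,\,y_3+y_4)'$. Its cumulant matrices in the sense of [1] have rank at most 4. The rank conditions of [1] require rank 6 at order 4 and rank 10 at order 6, so they fail. For even $r\ge4$, the matrices $Q_r(u)$ span the four matrices $aa'$ with $a\in\{e_1,e_2,e_3,e_1+e_2+e_3\}$. An element of $Z_r$ has these four vectors as eigenvectors and is therefore scalar. Thus every even order $r\ge4$ is exact, and $x$ is irreducible.

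## 6. On the need for combining orders

The next proposition shows that no ingredient of Theorem 3 can be removed.

**Proposition 5.**

- (a) *For every even $d\ge4$, there is a white vector $x\in\mathbb R^2$ with dependent coordinates whose contracted cumulant matrices are diagonal at every order other than $d$, and which satisfies $\mathbb E\exp(a|x|^{d/(d-1)})<\infty$ for some $a>0$.*
- (b) *For every even $d\ge4$, there is a bounded, white, irreducible vector in $\mathbb R^2$ whose contracted cumulant matrices are diagonal at every order not divisible by $d$.*
- (c) *Given infinite sets $R_1,R_2,\dots\subset\mathbb N$, there are orders $r_1<r_2<\cdots$ with $r_j\in R_j$, a bounded white vector in $\mathbb R^2$, and an orthogonal candidate that diagonalizes all these orders without being separating.*

*Proof.* See Appendices E and F. □

A correlated Gaussian pair plays the role of (a) for $d=2$. The consequences are as follows.

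- For $d\le2k$, the vector in (a) satisfies $(T_k)$. Hence none of the orders $2,4,\dots,2k$ can be omitted from Theorem 3, even if all other orders are used.
- For $d=2k+2$, (a) shows that "for every $a$" in $(T_k)$ cannot be weakened to "for some $a$". In particular, $4/3$ is the exact tail exponent for separation from whitening and one high order.
- By (b), neither $m$ nor any finite list of orders can be fixed independently of the law, even for bounded vectors in the plane.
- By (c) with $R_j=j!\,\mathbb N$, the set $E$ may be infinite for every choice of $m$.

## 7. Conclusion

The block-diagonalization theorem for contracted cumulant matrices has been turned into an equivalence that involves a single high order. For whitened sub-Gaussian observations, that order alone determines independence, irreducibility and the source dimensions. For heavier tails satisfying $(T_k)$, the orders to be added are exactly $2,4,\dots,2k$. The results concern population cumulants. They give no numerical bound on the first exact order, and Proposition 5(b) shows that no bound in terms of $n$ and $k$ exists.

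## Appendix A. Three lemmas

Assume $(T_k)$. The matrix $H=\nabla^2K=(F\nabla^2F-\nabla F\nabla F')/F^2$ is meromorphic on $\mathbb C^n$. For a real matrix $X$ and a holomorphic function $g$, set

$$D_Xg=X\nabla^2g-\nabla^2g\,X',\qquad \Phi_X=XH-HX'.$$

The homogeneous term of degree $r-2$ of $\Phi_X$ at the origin is $D_X\kappa_r/r!$. It vanishes if and only if $X\in Z_r$. Call $X$ *regular at* $y$ if $\Phi_X$ extends holomorphically to a neighborhood of $y$.

**Lemma 6.** *A matrix $X$ belongs to $Z_\infty$ if and only if it is regular everywhere. Moreover, $Z_\infty\subset Z_r$ for all large $r$.*

*Proof.* If $X\in Z_\infty$, then $\Phi_X$ is a polynomial near zero, hence everywhere. For the converse, it must be shown that an entire $\Phi_X$ is a polynomial.

Landau's lemma [16, §3.9, Lemma α] states the following. If $h$ is holomorphic on $|z|\le8$ and $|h(z)/h(0)|<e^\lambda$ there, with $\lambda>1$, then

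$$\frac{1}{h}\frac{dh}{dz}=\sum_{h(\zeta)=0,\ |\zeta|\le4}\frac1{z-\zeta}+O(\lambda)\qquad(|z|\le2),$$

with an absolute constant. By Jensen's formula the sum has $O(\lambda)$ terms. Differentiating and using Cauchy's estimate for the remainder gives

$$\int_{|z|\le1}\Big|\frac{d^2}{dz^2}\log h\Big|^{1/2}\le C\lambda,\tag{A.1}$$

where the integral is with respect to area.

Let $v$ be a unit vector, $T\ge1$, and $S=\max_{|u|\le T+9}|F(u)|$. For $|y|\le T+1$ with $F(y)\ne0$, apply (A.1) to $h(z)=F(y+zv)$ with $\lambda=2+\log(S/|F(y)|)$. Then integrate over $y$. The mean of $\log|F|$ on a ball centered at zero is at least $\log|F(0)|=0$. Also, each translate of the ball $|y|\le T+1$ by $zv$, $|z|\le1$, contains the ball $|u|\le T$. Therefore, by (2),

$$\int_{|u|\le T}|v'H(u)v|^{1/2}\le CT^{2n}(1+\log S)=O(T^{2n+2k+2}).$$

By polarization, the same bound holds for every entry $\phi$ of $\Phi_X$. If $\phi$ is entire, then $|\phi|^{1/2}$ is subharmonic. So $\phi$ has polynomial growth and is a polynomial.

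The last assertion follows by considering a basis of $Z_\infty$. □

**Lemma 7.** *Almost every $u_0\in\mathbb C^n$ has the following properties.*

- (G1) *For each zero $\zeta$ of $z\mapsto F(zu_0)$, of multiplicity $\nu_\zeta$, there is a function $w_\zeta$, holomorphic near $u_0$ and with $w_\zeta(u_0)=1/\zeta$, such that near $(\zeta,u_0)$*
$$F(zu)=(1-zw_\zeta(u))^{\nu_\zeta}\times(\text{a nonvanishing holomorphic function}).$$
- (G2) *If two zeros $\zeta,\xi$ have the same modulus, then $w_\zeta/w_\xi$ is constant.*
- (G3) *Every $X$ that is regular at all points of the line $\mathbb Cu_0$ belongs to $Z_\infty$.*

*Proof.* Fix $u_*\in\mathbb C^n$ and an integer $N$. Choose $T>N$ such that $F(zu_*)\ne0$ on $|z|=T$. For $u$ in a small ball around $u_*$, Weierstrass preparation identifies the zeros of $F(zu)$ in $|z|<T$ with the roots of a monic polynomial whose coefficients are holomorphic in $u$. Outside a proper analytic subset, the number of distinct roots is maximal. There the distinct roots are locally holomorphic and have locally constant multiplicities. They are nonzero because $F(0)=1$.

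The ratio of two such local root functions either is constant or has modulus one only on a null set. Countable coverings, for each $N$, now give (G1) and (G2) almost everywhere.

For (G3), let $\mathcal N_y$ be the space of matrices regular at $y$. By taking a basis, one sees that $\mathcal N_y$ is the space of matrices regular on some ball with rational center and radius. So only countably many spaces $\mathcal N_y$ occur. By finite dimensionality, $\mathcal N(u)=\bigcap_{y\in\mathbb Cu}\mathcal N_y$ is a finite intersection of such spaces, and it also takes countably many values. Each value contains $Z_\infty$.

Fix a value $\mathcal N\ne Z_\infty$ and a matrix $X\in\mathcal N\setminus Z_\infty$. Let $\sum_j\phi_j$ be the homogeneous expansion of $\Phi_X$ at zero. If $\mathcal N(u)=\mathcal N$, then $\Phi_X(zu)$ is entire in $z$, so $\|\phi_j(u)\|^{1/j}\to0$.

Suppose this convergence held on a set of positive measure. By Egorov's theorem it would be uniform on a bounded set $\Omega$ of positive measure. The Remez inequality of Brudnyi and Ganzburg [17] states that a real polynomial $\phi$ of degree at most $j$ on a ball $U\subset\mathbb R^{2n}$ containing $\Omega$ satisfies

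$$\sup_U|\phi|\le\big(8n|U|/|\Omega|\big)^j\sup_\Omega|\phi|.$$

Applied to real and imaginary parts, it shows that $\sup_U\|\phi_j\|^{1/j}\to0$ on every such ball. Then $\Phi_X$ would be entire, contradicting Lemma 6. Hence $\mathcal N(u)=Z_\infty$ almost everywhere. □

For a holomorphic function $w$, put $\Lambda_w(X)=X\nabla w\nabla w'-\nabla w\nabla w'X'$. For a holomorphic function $g$ of one variable, with derivatives $g^{(1)}$ and $g^{(2)}$, the chain rule gives

$$D_X(g\circ w)=g^{(2)}(w)\Lambda_w(X)+g^{(1)}(w)D_Xw.\tag{A.2}$$

**Lemma 8.** *If $\Lambda_w(X)\equiv0$ on a ball, then $D_X(g\circ w)\equiv0$ wherever $g\circ w$ is defined in that ball.*

*Proof.* The case of constant $w$ is trivial. Otherwise, take a smaller ball on which $\nabla w\ne0$. There the hypothesis gives $X\nabla w=\mu(u)\nabla w$. The function $\mu$ is continuous and takes values in the spectrum of $X$, so it is constant. Differentiation gives $X\nabla^2w=\mu\nabla^2w$, which is symmetric. Thus $D_Xw=0$ on the smaller ball, hence on the whole ball. The conclusion follows from (A.2). □

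## Appendix B. Proof of Theorem 2

Fix $u_0$ as in Lemma 7.

**Step 1: a filtration of the matrices.** Let $\rho_1<\rho_2<\cdots$ be the distinct moduli of the zeros of $F(zu_0)$. This list may be finite or empty. For each $i$, choose a zero of modulus $\rho_i$ and call its function $w_i$. By (G2), every zero of modulus $\rho_i$ has $w_\zeta=\omega_\zeta w_i$, where $\omega_\zeta$ is a constant of modulus one. Define

$$a_i(r)=\sum_{|\zeta|=\rho_i}\nu_\zeta\omega_\zeta^r,$$

$$V_0=\mathbb R^{n\times n},\qquad V_i=\{X\in V_{i-1}:\Lambda_{w_i}(X)\equiv0\text{ near }u_0\}.$$

This decreasing sequence of spaces has a last value $V_I$.

Let $X\in V_I$, and let $\zeta$ be any zero. By (G1), for $u$ near $u_0$ with $F(\zeta u)\neq0$,

$$\zeta^2\Phi_X(\zeta u)=\nu_\zeta D_X\log(1-\zeta w_\zeta(u))+(\text{a function holomorphic near }u_0).$$

The first term vanishes by Lemma 8. So $X$ is regular at $\zeta u_0$. It is also regular at the points of $\mathbb Cu_0$ where $F\ne0$. Therefore (G3) gives

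$$V_I\subset Z_\infty.\tag{B.1}$$

If $V_I=V_0$, all large orders are exact by Lemma 6. Assume from now on that $V_I\ne V_0$.

**Step 2: expansion of the cumulants.** Choose $T>\rho_I$, smaller than the next modulus if there is one. On a small ball $U$ around $u_0$,

$$F(zu)=e^{h(z,u)}\prod_{|\zeta|<T}(1-zw_\zeta(u))^{\nu_\zeta},$$

where $h$ is holomorphic and bounded on a neighborhood of $\{|z|\le T\}\times\overline U$, and $h(0,u)=0$. Comparing the coefficients of $z^r$ in the logarithms gives

$$\frac{\kappa_r(u)}{r!}=-\frac1r\sum_{i\le I}a_i(r)w_i(u)^r+O(T^{-r}).$$

After shrinking $U$, the remainder bound also holds for second derivatives in $u$. Shrink $U$ further so that, for some $\theta<1$, one has $|w_{i+1}|\le\theta|w_i|$ for $i<I$ and $1/T\le\theta|w_I|$ on $U$.

Let $Y\in V_{i-1}$ have norm one, with $1\le i\le I$. By Lemma 8, $D_Y$ annihilates the terms of index less than $i$. The terms of index greater than $i$ and the remainder are exponentially smaller than $|w_i|^r$. So (A.2) gives, uniformly in such $Y$ and in $u\in U$,

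$$\frac{D_Y\kappa_r}{r!}=-(r-1)\,w_i^{\,r-2}\Big[a_i(r)\Lambda_{w_i}(Y)+O(1/r)\Big].\tag{B.2}$$

**Step 3: a criterion for exactness.** The claim is that, for every $\delta>0$, all sufficiently large $r$ with $|a_1(r)\cdots a_I(r)|\ge\delta$ are exact.

Suppose that it fails along a sequence $r\to\infty$. Each $a_i$ is bounded, so each $|a_i(r)|$ is bounded below along this sequence. By Lemma 6 and (B.1), for large $r$ in the sequence $Z_r$ contains $V_I$ strictly.

Let $J=\{1\le i\le I:V_i\ne V_{i-1}\}$, and fix complements $V_{i-1}=W_i\oplus V_i$ for $i\in J$. Take an element of $Z_r\setminus V_I$, subtract its component in $V_I$, and normalize. This gives

$$\sum_{i\in J}c_iY_i\in Z_r,\qquad Y_i\in W_i,\quad\|Y_i\|=1,\quad c_i\ge0,\quad\max_ic_i=1,$$

where $c_i$ and $Y_i$ depend on $r$. Along a subsequence,

$$Y_i\to Y_i^*,\qquad c_i^{1/r}\to\gamma_i\in[0,1],\qquad\max_i\gamma_i=1.$$

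Since $Y_i^*$ is a nonzero element of $W_i$, the function $\Lambda_{w_i}(Y_i^*)$ is not identically zero on $U$. For $l<i$ in $J$, the ratio $w_i/w_l$ is not constant. Otherwise $\Lambda_{w_i}$ would be a multiple of $\Lambda_{w_l}$, which would force $V_i=V_{i-1}$.

One can therefore choose $u\in U$ at which all the matrices $\Lambda_{w_i}(Y_i^*)$, $i\in J$, are nonzero and the nonzero numbers among the $\gamma_i|w_i(u)|$ are distinct. Consider the identity

$$\sum_{i\in J}c_i\,\frac{D_{Y_i}\kappa_r(u)}{r!}=0.$$

By (B.2), the $r$-th root of the norm of its $i$-th term tends to $\gamma_i|w_i(u)|$. One of these limits is positive and strictly larger than the others. The corresponding term eventually dominates the sum, which is a contradiction.

**Step 4: counting the exact orders.** Regard $\omega=(\omega_\zeta)_{|\zeta|\le\rho_I}$ as a point of a finite-dimensional torus. Let $\Gamma$ be the closed subgroup that it generates, $\Gamma_0$ the identity component of $\Gamma$, and $m=[\Gamma:\Gamma_0]$. Then $\omega^m$ generates a dense subgroup of the torus $\Gamma_0$.

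The function

$$a(t)=\prod_{i\le I}\ \sum_{|\zeta|=\rho_i}\nu_\zeta t_\zeta$$

is real-analytic on $\Gamma_0$. It is positive at the identity, because multiplicities are positive. Its zero set therefore has Haar measure zero, and the measure $\eta(\delta)$ of the closed set $\{|a|\le\delta\}$ tends to zero with $\delta$.

By Weyl's theorem, the sequence $(\omega^{mj})_j$ is equidistributed in $\Gamma_0$, uniformly in the starting index. Hence the integers $j$ with $|a(\omega^{mj})|\le\delta$ have upper uniform density at most $\eta(\delta)$. By Step 3, this set contains all but finitely many of the $j$ for which $mj$ is not exact. Letting $\delta\to0$ proves the theorem. □

## Appendix C. Proof of Theorem 3

Under (i), the cumulant generating function of $s$ is the sum of those of its blocks. Lemma 1 then gives (ii), and (ii) contains (iii).

Assume (iii). Mutual independence follows if each block is independent of the vector formed by all the others. Merging blocks preserves (iii), so it suffices to take $p=2$.

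By Lemma 1, the two projectors lie in $Z_r=Z_\infty$. Thus the candidate block-diagonalizes all large orders. Write $F_s,F_1,F_2$ for the moment generating functions of $s,s_1,s_2$, and $K_s,K_1,K_2$ for their logarithms. It follows that

$$q(v_1,v_2)=K_s(v_1,v_2)-K_1(v_1)-K_2(v_2)$$

is a real polynomial. It satisfies $q(v_1,0)=q(0,v_2)=0$, and $F_s=F_1F_2e^q$ on $\mathbb C^n$.

*The degree of $q$ is at most $2k+1$.* If $h$ is entire with $h(0)=1$, the mean of $\log|h|$ on a circle centered at zero is nonnegative. So the mean of $\big|\log|h|\big|$ is at most twice the maximum of $\log|h|$. Apply this to the restrictions of $F_s,F_1,F_2$ to a line $\mathbb Cv$, all of which satisfy (2). This gives

$$\int_0^{2\pi}|\operatorname{Re}q(Te^{i\theta}v)|\,d\theta=o(T^{2k+2}).$$

For $j\ge1$, the homogeneous part $q_j$ satisfies

$$q_j(v)T^j=\frac1\pi\int_0^{2\pi}\operatorname{Re}q(Te^{i\theta}v)\,e^{-ij\theta}d\theta.$$

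Hence $q_j=0$ for $j\ge2k+2$.

*The polynomial $q$ is odd.* Its parts of degrees $2,4,\dots,2k$ vanish by (iii) and Lemma 1, and $q(0)=0$.

*The polynomial $q$ is zero.* The function $K_s$ is convex on $\mathbb R^n$. Let $\nabla_1^2$ denote the Hessian in $v_1$. Convexity at $v$ and at $-v$, together with the oddness of $\nabla_1^2q$, gives

$$-\nabla^2K_1(v_1)\preceq\nabla_1^2q(v_1,v_2)\preceq\nabla^2K_1(-v_1).$$

For fixed $v_1$, the middle term is thus a bounded polynomial in $v_2$. It equals its value at $v_2=0$, which is zero. So $q$ is affine in $v_1$, and likewise in $v_2$. Since it vanishes when either variable is zero, it is bilinear, hence even. Being also odd, it vanishes.

Therefore $F_s=F_1F_2$, and the blocks are independent. □

## Appendix D. Proof of Corollary 4

(1) A symmetric matrix commutes with all $Q_r(u)$ if and only if its spectral projectors do. By Lemma 1, this means that the orthogonal candidate formed from its eigenspaces block-diagonalizes order $r$. That candidate also block-diagonalizes order 2, so Theorem 3 applies with $k=1$.

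(2) This follows from (1) and section 2.3.

(3) One may take $A=I_n$. Then $Q_r(u)$ is block-diagonal with blocks $Q^i(u_i)$, where $u_i$ is the $i$-th block of $u$, and $Q^i(0)=0$. The projectors $\Pi_i$ belong to $\mathcal C_r$. Conversely, the blocks of any $S\in\mathcal C_r$ satisfy

$$S_{ij}Q^j(u_j)=Q^i(u_i)S_{ij}.$$

Taking $i=j$ shows that $\Pi_iS\Pi_i\in\mathcal C_r$. By (1) and the irreducibility of $s_i$, the block $S_{ii}$ is scalar.

For $i\ne j$, setting $u_i=0$ or $u_j=0$ shows that both sides vanish. If $S_{ij}\ne0$, there are therefore unit vectors $e$ and $f$, supported in blocks $i$ and $j$, that lie in the kernel of every $Q_r(u)$. Then $ee'$ and $ff'$ belong to $\mathcal C_r$, so $n_i=n_j=1$ by the previous paragraph. The matrix $ef'+fe'$ also belongs to $\mathcal C_r$. By (1), the variables $s_i+s_j$ and $s_i-s_j$ are independent.

The Kac–Bernstein theorem [18] states that two independent variables whose sum and difference are independent are both Gaussian. This contradicts the assumption, so $S_{ij}=0$.

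(4) Suppose that the symmetric matrices commuting with $Q_r(u_1),\dots,Q_r(u_j)$ form a space larger than $\mathcal C_r$. Choose $S$ in the difference. The polynomial $SQ_r(u)-Q_r(u)S$ is not identically zero, so almost every $u_{j+1}$ lowers the dimension. This can happen at most $N$ times. □

## Appendix E. Proof of Proposition 5(a)

Write $d=2l$ with $l\ge2$. The positive constants $c,C$ depend only on $d$ and may change from line to line. The aim is to show that $f(u_1)f(u_2)e^{\varepsilon q(u)}$ is a moment generating function for a suitable function $f$ and a suitable form $q$ of degree $d$.

**Step 1: the scalar factor.** Two classical facts about the Mittag-Leffler function $E_{1/l}(y)=\sum_{j\ge0}y^j/\Gamma(1+j/l)$ are used.

- It is the moment generating function of a nonnegative random variable $W$ [19].
- It equals $le^{y^l}+O(1/|y|)$ as $y\to\infty$ in the sector $|\arg y|\le\pi/(4l)$ [20, §18.1].

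Let $V=1+W$ and $\psi(y)=\log\mathbb Ee^{yV}$, and write $\psi_1,\psi_2$ for the first two derivatives of $\psi$. On $\mathbb R$, the function $\psi_1$ is increasing and at least 1. Cauchy's estimates in the sector give, for $y\ge0$,

$$c(1+y)^{l-1}\le\psi_1(y)\le C(1+y)^{l-1},\qquad\psi_2(y)\le C(1+y)^{l-2}.\tag{E.1}$$

Set $f(z)=\mathbb E\exp(Vz^2/2)$. For real $\alpha,\beta$, put $\sigma(\alpha,\beta)=\alpha^{d-2}\min(\alpha^2,\beta^2)$. One has $|f(\alpha+i\beta)|\le\exp\psi((\alpha^2-\beta^2)/2)$.

The integral of $\psi_1$ over $[(\alpha^2-\beta^2)/2,\alpha^2/2]$ is at least $\beta^2/2$. It is also at least $c\,\sigma(\alpha,\beta)$, as one sees by keeping only the last subinterval of length $\min(\alpha^2,\beta^2)/4$. Hence

$$\frac{|f(\alpha+i\beta)|}{f(\alpha)}\le\exp\big(-c\beta^2-c\,\sigma(\alpha,\beta)\big).\tag{E.2}$$

**Step 2: the perturbation.** For a constant $B>0$ chosen below and $0<\varepsilon\le1$, define

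$$q_0(u)=(u_1^2+u_2^2)^l,\qquad q(u)=q_0(u)-(-1)^lB(u_1^d+u_2^d),$$

$$F(u)=f(u_1)f(u_2)e^{\varepsilon q(u)}.$$

For $a\in\mathbb R^2$, the matrix $\Sigma_a=\nabla^2q_0(a)$ lies between $c|a|^{d-2}I$ and $C|a|^{d-2}I$. For $b\in\mathbb R^2$, define $R=R(a,b)$ by

$$q(a+ib)=q(a)+ib'\nabla q(a)-\tfrac12b'\Sigma_ab+R.$$

Then $R=R_0+B\sum_jR_1(a_j,b_j)$, where $R_0$ collects the Taylor terms of $q_0$ of order at least three, and

$$R_1(\alpha,\beta)=-(-1)^l\big[(\alpha+i\beta)^d-\alpha^d-id\alpha^{d-1}\beta\big].$$

By Young's inequality, for some $C_0$ depending only on $d$,

$$|R_0|\le C\big(|a|^{d-3}|b|^3+|b|^d\big)\le\tfrac14b'\Sigma_ab+C_0(b_1^d+b_2^d).$$

Also $|R_1|\le C(\sigma(\alpha,\beta)+\beta^d)$. The leading term of $R_1$ in $\beta$ is $-\beta^d$. So there is $L\ge1$ such that $\operatorname{Re}R_1\le-\beta^d/2$ when $|\beta|\ge L|\alpha|$. When $|\beta|\le L|\alpha|$, one has $\beta^d\le L^d\sigma(\alpha,\beta)$. Choosing $B=2C_0$ gives, in all cases,

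$$\operatorname{Re}R\le\tfrac14b'\Sigma_ab+C\sum_j\sigma(a_j,b_j).\tag{E.3}$$

**Step 3: the error term.** Fix $a\in\mathbb R^2$. Let $y=\nabla\log F(a)$ and $v_j=\psi_1(a_j^2/2)$. Then

$$\frac{F(a+ib)}{F(a)}e^{-ib'y}=\chi(b)e^{\varepsilon R},\qquad\chi(b)=e^{-\varepsilon b'\Sigma_ab/2}\prod_{j=1}^2\frac{f(a_j+ib_j)}{f(a_j)}e^{-ia_jv_jb_j}.$$

Put

$$\tau^2=1+\varepsilon|a|^{d-2},\qquad\tau_j^2=\tau^2+a_j^{d-2},\qquad\Theta=\tau^2|b|^2+\sum_j\sigma(a_j,b_j).$$

By (E.2) and (E.3), for small $\varepsilon$ and all $a,b$,

$$|\chi(b)|\max(1,|e^{\varepsilon R}|)\le e^{-c\Theta}.\tag{E.4}$$

Next, $\varepsilon|a|^{d-3}\le\varepsilon^{1/(d-2)}\tau^3$. So the bounds on $R_0$ and $R_1$ give

$$\varepsilon|R|\le C\varepsilon^{1/(d-2)}(1+\Theta)^l.$$

Finally, $\int e^{-c\Theta}db\le C/(\tau_1\tau_2)$. Indeed, the integral factorizes. In the $j$-th factor, the range $|b_j|\le|a_j|$ contributes at most $C/\tau_j$, and the other range contributes at most $Ce^{-ca_j^d}/\tau\le C/\tau_j$.

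Using $|e^z-1|\le|z|\max(1,|e^z|)$, one obtains

$$\Big|\int\chi(b)(e^{\varepsilon R}-1)\,db\Big|\le\frac{C\varepsilon^{1/(d-2)}}{\tau_1\tau_2}.\tag{E.5}$$

**Step 4: the main term.** Let $V_1,V_2$ be independent, where $V_j$ has the law of $V$ reweighted by $e^{a_j^2V/2}/f(a_j)$. Then $\chi$ is the characteristic function of a vector which, given $V_1,V_2$, is Gaussian with mean $(a_j(V_j-v_j))_j$ and covariance $\operatorname{diag}(V_1,V_2)+\varepsilon\Sigma_a$.

The variable $V_j$ has mean $v_j$. By (E.1), $v_j$ is comparable to $1+a_j^{d-2}$, and the variance of $V_j$ is at most $Cv_j/(1+a_j^2)$. By Chebyshev's inequality, with probability at least $1/2$,

$$|V_j-v_j|\le C\sqrt{v_j/(1+a_j^2)}\qquad(j=1,2).$$

Since $V_j\ge1$ and $v_j\ge1$, on this event $cv_j\le V_j\le Cv_j$. The conditional covariance then lies between two constant multiples of $\operatorname{diag}(\tau_1^2,\tau_2^2)$, and the $j$-th coordinate of the conditional mean is at most $C\tau_j$ in absolute value. So the conditional density at zero is at least $c/(\tau_1\tau_2)$. Averaging gives

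$$\int\chi(b)\,db\ge\frac{c}{\tau_1\tau_2}.\tag{E.6}$$

**Step 5: the density.** Define the real function

$$g(y)=(2\pi)^{-2}\int F(ib)e^{-ib'y}db.$$

The decay in (E.4) allows the contour to be shifted. For all real $a$ and $y$,

$$g(y)=(2\pi)^{-2}e^{-a'y}\int F(a+ib)e^{-ib'y}db.\tag{E.7}$$

For small $\varepsilon$, (E.1) gives $c|a|^d\le\log F(a)\le C(1+|a|^d)$. Thus $\log F(a)-a'y$ attains its minimum, and every $y$ equals $\nabla\log F(a)$ for some $a$. With this choice of $a$, (E.5) and (E.6) show that $g(y)>0$, provided $\varepsilon$ is below a constant depending only on $d$.

For arbitrary $a$, (E.4) and (E.7) give $g(y)\le CF(a)e^{-a'y}$. Optimizing over $a$ yields

$$g(y)\le C\exp(-c|y|^{d/(d-1)}).$$

By Fourier inversion, $g$ is a probability density with moment generating function $F$.

The mixed monomials of $\log F$ are those of $\varepsilon q_0$. They are nonzero and all have degree $d$. So the coordinates are dependent, while every order other than $d$ is diagonal. The law is centered and has covariance $\psi_1(0)I$. A rescaling makes it white. □

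## Appendix F. Proof of Proposition 5(b) and (c)

**Point (b).** Write $d=2l$. Let $g$ be the density proportional to $(1-t^2)^{d+2}$ on $[-1,1]$, and let $f$ be its moment generating function. On $(-1,1)$, put $g_j=g^{(2j)}/g$ and $\delta(t)=1-|t|$. For $1\le j\le l$, the function $g_j$ is asymptotic to a positive multiple of $\delta^{-2j}$ at both endpoints. Hence

$$-C\le g_j\le C\delta^{-2j},\qquad g_l\ge c\,\delta^{-2l}-C.$$

With $\Delta$ the Laplacian,

$$\frac{\Delta^l\big(g(t_1)g(t_2)\big)}{g(t_1)g(t_2)}=\sum_{j=0}^l\binom lj g_j(t_1)g_{l-j}(t_2).$$

Each term with $0<j<l$ is at least $-C\big(\delta(t_1)^{2-2l}+\delta(t_2)^{2-2l}\big)$. The two extreme terms dominate this quantity near the boundary, so the sum is bounded below.

For small $\varepsilon>0$, the function $(1+\varepsilon\Delta^l)\big(g(t_1)g(t_2)\big)$ is therefore a probability density on the square. Integration by parts gives its moment generating function,

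$$F(u)=f(u_1)f(u_2)\big(1+\varepsilon(u_1^2+u_2^2)^l\big).$$

The mixed terms of $\log F$ occur only in degrees divisible by $d$. The law is centered with scalar covariance, so a rescaling makes it white.

If it were reducible, $F$ would be a product of two entire functions of one linear form each. Its zero set would be a countable union of complex lines. But that set contains a nondegenerate conic $u_1^2+u_2^2=\text{const}$, which meets each line in at most two points. So the vector is irreducible.

**Point (c).** The uniform law on $[-1,1]$ has moment generating function $\sinh z/z$. Its only zeros in $|z|\le5$ are the simple zeros $\pm i\pi$. By Rouché's theorem, there is $0<\eta<1/2$ with the following property. For every continuous density $g$ on $[-1,1]$ with $\|g-1/2\|_\infty\le\eta$, the moment generating function $f$ has exactly two zeros in $|z|\le5$, namely $\zeta$ and $\bar\zeta$ with $|\zeta-i\pi|<1$, and $|f|$ is uniformly bounded below on $|z|=5$.

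Dividing out these two zeros shows that the $r$-th cumulant of $g$ equals

$$(r-1)!\,\big[-2|\zeta|^{-r}\cos(r\arg\zeta)+O(r5^{-r})\big],\tag{F.1}$$

uniformly over these densities.

Start from $g_0=1/2$ and $r_0=2$. Suppose that $g_{j-1}$ and $r_{j-1}$ have been constructed, with $\|g_{j-1}-1/2\|_\infty\le\eta(1-2^{1-j})$. Let $f$ and $\zeta$ correspond to $g_{j-1}$. The functions

$$1,\ t,\ \dots,\ t^{r_{j-1}},\ \operatorname{Re}e^{\zeta t},\ \operatorname{Im}e^{\zeta t}$$

are linearly independent on $[-1,1]$. So there is a real continuous function $h$, orthogonal to these powers of $t$, with

$$\int_{-1}^1 h(t)e^{\zeta t}dt=-i\zeta\,\frac{df}{dz}(\zeta).$$

The zero $\zeta(\varepsilon)$ associated with $g_{j-1}+\varepsilon h$ then has derivative $i\zeta$ at $\varepsilon=0$. As $\varepsilon$ ranges over $[0,\eta2^{-j}/\|h\|_\infty]$, the argument of $\zeta(\varepsilon)$ therefore covers an interval of positive length.

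By (F.1), for every large $r$ the $r$-th cumulant takes both signs on this range, so it vanishes for some $\varepsilon$. Choose such an order $r_j\in R_j$ with $r_j>r_{j-1}$, and let $g_j$ be the corresponding density. The cumulants of order at most $r_{j-1}$ are unchanged.

The densities $g_j$ converge uniformly to a density whose cumulants vanish at all the orders $r_j$, $j\ge1$. Let $x$ consist of two independent standardized variables with this law. Then $Q_{r_j}\equiv0$, so the rotation by $\pi/4$ diagonalizes every order $r_j$. By the Kac–Bernstein theorem it is not separating, since the coordinates are not Gaussian. □
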